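# The Approximability of Oracle BLEU Search in Block Sequence Translation Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The relevant set algorithm of Tillmann and Zhang trains a translation model towards the block sequences of highest sentence-level BLEU, which it looks for by a search that carries no guarantee. We determine, up to a constant factor, how good a guarantee is possible. Let source phrases have at most $L$ words, let target phrases be nonempty, and let decoding be monotone or allow swaps of neighboring blocks. For every fixed $L\ge4$, it is NP-hard to approximate the best BLEU score within a factor $(L+1)/4$. Conversely, a recursive local search yields a factor $O(L)$ in time polynomial for fixed $L$. High scores are exponentially easier to approximate. If the best score is at least $1/2$, and the target phrase length and the number of translations per phrase are polynomial in $L$, a factor $O(\log L)$ is achievable. Even in this case, a factor of order $\log L/\log\log L$ is NP-hard.**

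***Index Terms*—Statistical machine translation, oracle decoding, BLEU, hardness of approximation, submodular maximization.**

## I. Introduction

A block is a source phrase paired with a target phrase. In the model of Tillmann and Zhang [1], a sentence is translated by tiling it with blocks, whose target phrases are written out in order, apart from swaps of neighbors. Their Costmargin algorithm learns to rank a "truth" set, the reachable block sequences of highest BLEU, above all other sequences.

The convergence theorem of [1] takes the truth set as given. In the experiments it comes from a modified decoder, which reaches average scores of 54.2% without swaps and 59.4% with them. The authors point out that this search may miss the maximum. Exact maximization is NP-hard [8], but this leaves open whether an efficient search could always come close.

We show that the answer depends on a parameter that has only a polynomial effect on ordinary decoding: the limit $L$ on the length of a source phrase. Blocks whose boundaries are staggered modulo $L$ behave like $L$ separate tracks. About $L/2$ levels of nested decisions fit on these tracks, and every level costs an efficient search some of the attainable score. In the other direction, a sequence that departs from the current one has one track fewer available until it returns. A local search can therefore look for its own improving moves recursively, to depth $O(L)$.

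**TABLE I.** Approximation factors for a fixed source phrase limit $L$. The lower bounds assume $\mathrm P\ne\mathrm{NP}$ and $L\ge4$ (large $L$ in the last row). Here $\beta$ is the best BLEU score, $T$ bounds the target phrase length, and $D$ bounds the number of translations of a phrase.

| Objective | Not achievable | Achievable |
|---|---|---|
| Clipped unigram matches | $(L+1)/4$ | $L+1$ |
| BLEU | $(L+1)/4$ | $O(L)$ |
| BLEU, when $\beta\ge\frac12$ and $D,T\le L^{O(1)}$ | $\Omega(\log L/\log\log L)$ | $O(\log L)$ |

Table I lists the results. For example, with $L=12$ it is NP-hard to guarantee even 27% of the best reachable score. The algorithms serve to locate the threshold: their constants and exponents are too large for practical use.

Section II defines the search problem, and Section III proves the lower bounds. Section IV gives the local search, which Section V extends to the full BLEU score. Section VI discusses earlier work and open questions. One rounding lemma is proved in the Appendix.

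## II. Block Sequences and the Oracle Problem

Number the word boundaries of the source sentence $0,\dots,J$. A block matching the words between boundaries $i$ and $j$ is an edge $(i,j)$ of *span* $j-i\le L$. It carries a target phrase of between $1$ and $T$ words. Each source phrase has at most $D$ translations. A tiling of the sentence is then a path from $0$ to $J$.

Following [1], we consider two decoders. MON outputs the target phrases in path order. SWAP may also exchange disjoint pairs of adjacent blocks.

There is one reference translation, of length $r$, in which the $n$-gram $g$ occurs $\rho(g)$ times. For a block sequence $\mathbf z$ whose output has $\ell$ words, the clipped match counts and the BLEU score [2] are

$$m_n(\mathbf z)=\sum_{n\text{-grams }g}\min\{\rho(g),\ \text{count of }g\text{ in the output}\},$$

$$\mathrm{Bl}(\mathbf z)=\mathrm{BP}(\ell)\left(\prod_{n=1}^4\frac{m_n(\mathbf z)}{\ell-n+1}\right)^{1/4}.\tag{1}$$

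The score is $0$ if $\ell<4$. All results hold both for the brevity penalty $\mathrm{BP}(\ell)=\min\{1,e^{1-r/\ell}\}$ and for $\mathrm{BP}\equiv1$, which [1] uses when reporting training scores.

Let $\beta=\max_{\mathbf z}\mathrm{Bl}(\mathbf z)$. An algorithm has *factor* $\alpha$ if it always returns a sequence with $\mathrm{Bl}(\mathbf z)\ge\beta/\alpha$. We write $N$ for the total size of the sentence pair and block set, and assume $L\le N$.

## III. Lower Bounds

### A. A Covering Problem

A Label Cover instance is a biregular bipartite graph on $A\cup B$, with a map $\pi_{ab}:[s]\to[s']$ for each edge. A labeling $\sigma$ satisfies the edge $ab$ if $\pi_{ab}(\sigma(a))=\sigma(b)$. We use the following standard consequence of the PCP and parallel repetition theorems [3]–[5]. For every fixed $\eta\in(0,\frac12)$, with $s,s'\le\eta^{-O(1)}$, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\eta$ of the edges.

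The next lemma is a version of Feige's construction [5]. We include the proof because we need a bound for partial selections.

*Lemma 1:* Fix $\epsilon\in(0,\frac12)$. For some $s\le\epsilon^{-O(1)}$, given sets $C_{a,\sigma}\subseteq U$ for $a\in A$ and $\sigma\in[s]$, each of size $|U|/|A|$, it is NP-hard to distinguish the following cases.

- YES: for some labeling $\sigma$, the sets $C_{a,\sigma(a)}$ cover $U$.
- NO: for every labeling $\sigma$ and every $A'\subseteq A$, the set $\bigcup_{a\in A'}C_{a,\sigma(a)}$ has density at most $1-e^{-|A'|/|A|}+\epsilon$ in $U$.

*Proof:* Put $k=\lceil2/\epsilon\rceil+1$ and $\eta=\epsilon/(2k^2)$. Let $U$ consist of all tuples $(b,a_1,\dots,a_k,x)$, where $b\in B$, each $a_j$ is a neighbor of $b$, and $x:[s']\to[k]$. Such a tuple belongs to $C_{a,\sigma}$ if $a$ is a neighbor of $b$ and $a_j=a$ for $j=x(\pi_{ab}(\sigma))$. By biregularity, each set has density $1/|A|$.

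If $\sigma$ satisfies every edge, the tuple is covered by the set chosen for $a_j$, where $j=x(\sigma(b))$.

In the other case, fix a labeling of $A$ and a subset $A'$ of density $t$. Draw a uniform tuple and put $\tau_j=\pi_{a_jb}(\sigma(a_j))$. Given $b$, the probability that two specified labels $\tau_i,\tau_j$ agree is at most the frequency of the most common projected label. Giving each $b$ that label shows that the average of this frequency is at most $\eta$. Hence the $\tau_j$ are distinct except with probability at most $k^2\eta$.

When they are distinct, the probability over $x$ that the tuple is covered is $1-(1-1/k)^\nu$, where $\nu=|\{j:a_j\in A'\}|$. Since $\mathbb E\nu=kt$, Jensen's inequality bounds the covered density by

$$1-(1-1/k)^{kt}+k^2\eta\ \le\ 1-e^{-t}+\frac1{k-1}+\frac\epsilon2\ \le\ 1-e^{-t}+\epsilon.\qquad\blacksquare$$

### B. Nested Choices

Fix a depth $H$. For $X\subseteq U^{H-h}$, define an acyclic graph $G_h(X)$ with a start and an end vertex. Some of its edges are labeled by elements of $U^H$.

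- $G_0(X)$ is a path with one edge labeled by each element of $X$.
- $G_h(X)$ is a series of *choice gadgets*, one for each $a\in A$. The gadget for $a$ contains disjoint copies of the $s$ graphs $G_{h-1}(X\times C_{a,\sigma})$. Unlabeled edges connect them so that a path through the gadget traverses exactly one copy, which may be any of them.

We specify the connecting edges later. Let $G$ be $G_H$ applied to the one-element set $U^0$. Its size is polynomial for fixed $H$. The *coverage* of a path through $G$ is the fraction of $U^H$ that appears among its labels. Define

$$q_0=1,\qquad q_h=1-e^{-q_{h-1}}.$$

Since $1-e^{-t}<2t/(2+t)$ for $t>0$, we have $1/q_h>1/q_{h-1}+\frac12$. Thus

$$q_H<\frac2{H+2}\qquad(H\ge1).\tag2$$

*Lemma 2:* In the YES case, some path through $G$ has coverage $1$. In the NO case, every path has coverage at most $q_H+H\epsilon$.

*Proof:* By induction, a path through $G_h(X)$ has label set $X\times Y$ with $Y\subseteq U^h$, where

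$$Y=\bigcup_{a\in A}C_{a,\sigma(a)}\times Y_a$$

and $Y_a\subseteq U^{h-1}$ comes from the copy traversed in gadget $a$. In the YES case, using the covering labeling at every level gives $Y=U^h$.

In the NO case, assume that each $Y_a$ has density at most $q_{h-1}+(h-1)\epsilon$. For $u\in U^{h-1}$, let $t(u)$ be the fraction of $a\in A$ with $u\in Y_a$. The slice of $Y$ at $u$ has density at most $1-e^{-t(u)}+\epsilon$. The average of $t(u)$ equals the average density of the $Y_a$. On $t\ge0$, the function $1-e^{-t}$ is concave, increasing and 1-Lipschitz. Therefore $Y$ has density at most $q_h+h\epsilon$. ■

### C. From Graphs to Block Sets

Say that $G$ is *drawn on $K$ tracks* if its vertices are distinct pairs $(i,\tau)$, with layer $0\le i\le I$ and track $0\le\tau<K$, and every edge advances one layer. We also require that there be no parallel edges, and that the start and end be alone in layers $0$ and $I$.

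*Lemma 3:* Suppose $G$ is drawn on $K$ tracks and no edge raises the track by more than $\Delta$. For any $T\ge4$, one can construct a translation instance with source phrases of at most $K+\Delta$ words, target phrases of $T$ words and $D=1$, whose tilings are the paths through $G$. In any output order, a tiling of coverage $\theta$ has

$$m_1=T|U|^H\theta,\qquad\mathrm{Bl}=\kappa\theta,$$

where $\kappa>0$ does not depend on the tiling. If $|U|^H\le I\le(1+1/T)|U|^H$, then $1-5/T\le\kappa\le1$.

*Proof:* Place the vertex $(i,\tau)$ at boundary $Ki+\tau$, and shift so that the start is at $0$. Distinct vertices receive distinct boundaries, and every edge has span between $1$ and $K+\Delta$. Take all source words distinct, and create one block for each edge. The tilings are then exactly the paths through $G$.

Give each $u\in U^H$ its own phrase of $T$ new, distinct words. An edge labeled $u$ outputs this phrase. An unlabeled edge outputs $T$ copies of a word absent from the reference. The reference lists each of the $|U|^H$ phrases once, each followed by a separator that no block outputs.

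Every output has length $TI$, and no $n$-gram crossing a block boundary occurs in the reference. Hence $m_n=(T-n+1)|U|^H\theta$, and

$$\kappa=\mathrm{BP}(TI)\left(\prod_{n=1}^4\frac{(T-n+1)|U|^H}{TI-n+1}\right)^{1/4}.$$

Under the stated condition on $I$, each of the four ratios lies in $[1-4/T,1]$, and $\mathrm{BP}(TI)\ge e^{-1/T}\ge1-1/T$. ■

Drawing the $s$ copies in a gadget side by side multiplies the number of tracks by $s$ at each level. Drawing them one after another adds only two tracks, because the position in the sentence then identifies the copy.

*Theorem 1:* Fix $L\ge4$ and $\delta>0$, and let $H=\lfloor L/2\rfloor-1$. It is NP-hard to find a block sequence with $\mathrm{Bl}\ge(q_H+\delta)\beta$. In particular, the factor $(L+1)/4$ is NP-hard. This holds for MON and SWAP, with $T=4$ and $D=1$. It also holds for maximizing $m_1$.

*Proof:* We draw $G_h(X)$ on tracks $0,\dots,2h$, with its start and end on track $2h$. The path $G_0(X)$ lies on track $0$.

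Consider a choice gadget at level $h$. Its copies all have the same length, say $E-2$ edges, since all sets $C_{a,\sigma}$ have the same size. Number the layers from the start $(0,2h)$ of the gadget, and draw the following.

- A *waiting* path runs on track $2h$ from layer $0$ to layer $(s-1)E$.
- A *finishing* path runs on track $2h-1$ from layer $E$ to layer $sE$. A last edge leads from there to the end $(sE+1,2h)$.
- Copy $\sigma$ occupies layers $(\sigma-1)E+1$ to $\sigma E-1$, on tracks at most $2h-2$. It is entered from the waiting path and exits to the finishing path.

A path can get from the waiting path to the finishing path only through a copy, and it cannot return. It therefore traverses exactly one copy.

This drawing has $K=2H+1$ and $\Delta=1$, so Lemma 3 gives source phrases of at most $2H+2\le L$ words. Choose $\epsilon<\delta/H$. Both $\mathrm{Bl}$ and $m_1$ are proportional to coverage. By Lemma 2, an algorithm with the stated guarantee returns coverage at least $q_H+\delta$ in the YES case, and less than that in the NO case. Finally, Eq. 2 gives $q_H<4/(L+1)$. ■

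For $L=12$ we have $H=5$ and $q_5<0.269$, which is the example in Section I.

The theorem also limits training. In these instances all tilings have the same number of blocks. With the block identity features of [1], giving weight $1$ to the blocks of an optimal tiling and $0$ to all others makes the decoder optimal. Decoding takes polynomial time. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time training procedure always finds weights within the factor $(L+1)/4$ of these, whether it starts from an oracle search or from seed sequences.

The value of $\beta$ in Theorem 1 is small, because most of the output is filler. The side-by-side drawing avoids this.

*Theorem 2:* There are constants $C,L_0$ such that, for all fixed $L\ge L_0$ and $T\ge10$, it is NP-hard to distinguish

$$\beta\ge1-\frac5T\qquad\text{from}\qquad\beta\le C\,\frac{\log\log L}{\log L}.$$

This holds for MON and SWAP, with $D=1$.

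*Proof:* Take $\epsilon=H^{-2}$, so that $s\le H^{O(1)}$. We may assume $|A|\ge2$. Replace each element of $U$ by $4T$ copies, so that $|U|\ge4T|A|$.

In each gadget, draw the $s$ copies side by side, with one edge into and one edge out of each. This uses $s^H$ tracks, so the source phrases have fewer than $2s^H$ words. We can therefore take $H=\Theta(\log L/\log\log L)$.

Every path has $|A|^H(|U|/|A|)^H=|U|^H$ labeled edges. It has $2\sum_{h=1}^H|A|^h\le|U|^H/T$ unlabeled edges. Lemmas 2 and 3 give $\beta\ge1-5/T$ in the YES case, and $\beta\le q_H+1/H\le3/H$ in the NO case. ■

## IV. Recursive Local Search

We now consider directed multigraphs on $\{0,\dots,J\}$ in which every edge has span between $1$ and $W$. Paths are identified with their edge sets. Let $f$ be an integer-valued, monotone, submodular function of edge sets with $f(\emptyset)=0$, and write $f(R\mid S)=f(R\cup S)-f(S)$. Let $c$ be an additive integer edge cost of arbitrary sign. The graph size, the values of $f$ and $|c|$, and the time to evaluate $f$ are assumed polynomial in $N$.

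The procedure is shown in Table II. Its argument $X$ is the set of vertices permitted in the interior of the path.

**TABLE II.** Recursive local search.

```
Search(s, t, X, f, h):
    if no s-t path has its interior in X, return failure
    if t - s <= W, enumerate all such paths and
        return one that maximizes f - c
    S <- any such path
    repeat until no replacement is made:
        for each pair of vertices u < v on S
            R <- Search(u, v, X minus the vertices of S, f(.|S), h-1)
            if R exists and replacing S[u,v] by R increases h*f - c
                make the replacement and restart the loop
    return S
```

*Lemma 4:* If an $s$–$t$ path exists, then in time $N^{O(W)}$ one can find an $s$–$t$ path $S$ such that

$$(W+1)f(S)-c(S)\ \ge\ f(Q)-c(Q)\quad\text{for every }s\text{–}t\text{ path }Q.$$

*Proof:* A *window* is a set of $W$ consecutive integers strictly between $s$ and $t$. Every $s$–$t$ path has a vertex in every window. We prove the following by induction on $h$. If every window contains at most $h$ members of $X$, then the returned path satisfies

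$$(h+1)f(S)-c(S)\ge f(Q)-c(Q)\tag3$$

for every $Q$ with interior in $X$. The lemma is the case $h=W$ with all vertices permitted.

If $t-s\le W$, Eq. 3 follows from the enumeration and $f\ge0$. Otherwise a window exists, so the existence of a path forces $h\ge1$. The current path $S$ uses a member of $X$ in every window. Every recursive call therefore satisfies the window condition with $h-1$.

Let $S$ be the final path. Cut $S$ and $Q$ at their common vertices into corresponding pieces $S_i$ and $Q_i$. The interior of $Q_i$ avoids $S$. By induction, the recursive call for its endpoints returns a path $R_i$ with

$$f(Q_i\mid S)-c(Q_i)\le hf(R_i\mid S)-c(R_i).$$

Put $\Delta_i=f(S)-f(S\setminus S_i)$. By submodularity, replacing $S_i$ with $R_i$ changes $f$ by at least $f(R_i\mid S)-\Delta_i$. This replacement was not made, so

$$hf(R_i\mid S)-c(R_i)\le h\Delta_i-c(S_i).$$

Monotonicity and submodularity give $\sum_if(Q_i\mid S)\ge f(Q)-f(S)$ and $\sum_i\Delta_i\le f(S)$. Summing the two displayed inequalities over $i$ yields

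$$f(Q)-f(S)-c(Q)\le hf(S)-c(S),$$

which is Eq. 3.

Each replacement increases a polynomially bounded integer, so each call makes polynomially many recursive calls. The depth is at most $W$, and an enumerated path has at most $W$ edges. ■

*Theorem 3:* For MON and SWAP, $m_1$ can be approximated within the factor $L+1$ in time $N^{O(L)}$.

*Proof:* The count $m_1$ is a monotone submodular function of the set of blocks and does not depend on their order. Apply Lemma 4 with $W=L$ and $c=0$. ■

## V. From Match Counts to BLEU

The full score raises three more issues: matches cross block boundaries, four counts must be large together, and the output length must be controlled.

We specialize to *clipped counts*. Each edge carries a list of *occurrences*, and each occurrence has a type $g$ with an integer limit $\rho(g)\ge1$. We set

$$f(S)=\sum_g\min\{\rho(g),\ \text{number of occurrences of type }g\text{ on }S\}.$$

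Let $F$ be an upper bound on the number of occurrences in the whole graph. For such functions there is an alternative to Lemma 4, proved in the Appendix.

*Lemma 5:* Let $f$ be a clipped count, let $c$ be a rational edge cost, and let $\Lambda\ge4$. If an $s$–$t$ path exists, then in time $N^{O(W)}$ one can find an $s$–$t$ path $S$ such that, for every $s$–$t$ path $Q$,

$$\lceil1+4\ln\Lambda\rceil\, f(S)-c(S)\ \ge\ f(Q)-c(Q)-F/\Lambda.$$

Neither lemma loses a factor on the cost term. This allows us to impose a budget.

*Lemma 6:* Let $f$ be a clipped count, let $c$ be an integer edge cost, and let $c_0$ be the least cost of an $s$–$t$ path. Suppose we are given integers $k\ge1$ and $d\ge0$ such that some $s$–$t$ path $Q$ has $f(Q)\ge k$ and $c(Q)\le c_0+d$, with $|c|$ and $d$ polynomial in $N$. Then in time $N^{O(W)}$ one can find an $s$–$t$ path of cost at most $c_0+2d$ and value at least $k/(4\alpha)$, where

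$$\alpha=\min\{W+1,\ \lceil1+4\ln(4F/k)\rceil\}.$$

*Proof:* Discard all vertices that lie on no $s$–$t$ path. Let $\phi(v)$ be the least cost from $v$ to $t$. Give each edge $e=(u,v)$ the reduced cost $\bar c(e)=c(e)+\phi(v)-\phi(u)\ge0$. On $s$–$t$ paths, $\bar c=c-c_0$.

Keep only the edges that lie on an $s$–$t$ path of reduced cost at most $d$. On this subgraph, use the cost $k\bar c/(2d+2)$. According to which term defines $\alpha$, apply either Lemma 4, after scaling $f$ and the cost by $2d+2$, or Lemma 5 with $\Lambda=4F/k$. Comparison with $Q$ shows that the resulting path $S$ satisfies

$$\alpha f(S)\ \ge\ k-\frac k2-\frac k4+\frac{k\,\bar c(S)}{2d+2}\ =\ \frac k4\left(1+\frac{2\bar c(S)}{d+1}\right).$$

Every kept edge has reduced cost at most $d$. Cut $S$ greedily into maximal pieces of reduced cost at most $d$. Two consecutive pieces together cost at least $d+1$, so there are at most $1+2\bar c(S)/(d+1)$ pieces. By subadditivity, one of them has value at least $k/(4\alpha)$.

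The first vertex of this piece can be reached from $s$ at reduced cost at most $d$. From its last vertex, $t$ can be reached at reduced cost $0$. Extending the piece in this way proves the lemma. ■

*Theorem 4:* There is an absolute constant $C$ and a deterministic algorithm, for both MON and SWAP, that runs in time $N^{O(L)}$ and, whenever $\beta>0$, returns a block sequence with

$$\mathrm{Bl}(\mathbf z)\ \ge\ \frac{\beta}{C\,\min\{L,\ \log_2(2LDT/\beta)\}}.$$

*Proof:* For SWAP, add every swapped pair as a single block of span at most $2L$. It then suffices to consider monotone sequences.

Form a graph with one edge for every run of at most $12$ consecutive blocks, and take $W=24L$. The *length* of an edge is its number of target words. Let $f_n$ be the clipped count of the reference $n$-grams that lie inside edges. A $0$–$J$ path $S$ defines a block sequence with $m_n\ge f_n(S)$.

*The algorithm.* Build a table containing:

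1. every edge;
2. for each $u$, $v$ and each attainable length, one $u$–$v$ path of that length, found by dynamic programming;
3. the output, if any, of Lemma 6 for each $f_n$, each $u,v,k,d$, each of the two costs $\pm$length, and each subgraph $G(u,v,\ell)$.

Here $G(u,v,\ell)$ consists of the edges that lie on a $u$–$v$ path of length at most $\ell$. All numerical parameters are integers at most $JT$, so the table has polynomial size. Examine all $0$–$J$ paths formed from at most $129$ entries, and return the one with the highest BLEU score. We show that one of these paths is good.

*Splitting an optimal sequence.* Let $\mathbf z^*$ be optimal, with output length $\ell^*\ge4$. For each $n$, mark $m_n(\mathbf z^*)$ matching $n$-grams in its output, at most $\rho(g)$ of each type $g$.

Cut $\mathbf z^*$ at every twelfth block boundary, with a uniformly random offset. An $n$-gram crosses at most $n-1$ boundaries. The expected fractions of marks destroyed, summed over $n$, are therefore at most $(0+1+2+3)/12=\frac12$. Fix an offset for which every order $n$ keeps $M_n\ge m_n(\mathbf z^*)/2$ marks, and let $Q^*$ be the resulting path. On any subset of $Q^*$, the value of $f_n$ is at least the number of surviving marks of order $n$.

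Call an edge of $Q^*$ a *pivot* if, for some $n$ and some $j\in\{1,\dots,16\}$, the running number of order-$n$ marks first reaches $jM_n/16$ on that edge. There are at most $64$ pivots. They leave at most $65$ *gaps*, each with fewer than $M_n/16$ marks of each order $n$.

We keep all pivots. This settles every order for which the pivots hold at least half of the marks. To each other order $n$ we assign two gaps, each with at least $k_n=\lceil M_n/1040\rceil$ marks of that order, and we use no gap twice. This can be done greedily. At most seven gaps have been taken before any choice, and the remaining ones hold more than $M_n/2-7M_n/16=M_n/16$ marks.

*Replacing a pair of gaps.* For a gap $\gamma$ from $u$ to $v$, let $\ell_\gamma$ be its length and let $G_\gamma=G(u,v,\ell^*)$. Write the greatest length of a $u$–$v$ path in $G_\gamma$ as $\ell_\gamma+d_\gamma$. Name the two gaps assigned to order $n$ so that $d_\gamma\le d_{\gamma'}$. We collect matches in $\gamma$ and adjust the length in $\gamma'$.

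Suppose first that $d_{\gamma'}\le\ell^*$. Apply Lemma 6 in $G_\gamma$ with cost $-$length, $k=k_n$ and $d=d_\gamma$. The length of the resulting path is within $d_\gamma$ of $\ell_\gamma$. Replace $\gamma'$ by a path of length $\ell_{\gamma'}+d_{\gamma'}$. The total length increases by an amount in $[0,2\ell^*]$.

Suppose instead that $d_{\gamma'}>\ell^*$. Apply Lemma 6 in $G_\gamma$ with cost $+$length, $k=k_n$ and $d=\ell_\gamma-c_0$. The resulting path has length at most $2\ell_\gamma$. In $G_{\gamma'}$, follow a longest path until its length first reaches $\ell^*$, and finish by a shortest path. By the definition of $G_{\gamma'}$, each edge and this final part have length at most $\ell^*$. We obtain a replacement for $\gamma'$ with length in $[\ell^*,3\ell^*]$. Since $\ell_\gamma+\ell_{\gamma'}\le\ell^*$, the total length increases by an amount in $[0,4\ell^*]$.

For $\gamma'$ and for the unassigned gaps, only the endpoints and the length matter, so we use table entries of type 2 there.

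*The score.* The resulting sequence $\mathbf z$ consists of at most $129$ table entries. Let $\alpha$ be the largest factor in these applications of Lemma 6, or $1$ if there are none. Then

$$\ell^*\le\ell\le17\ell^*,\qquad m_n(\mathbf z)\ge\frac{m_n(\mathbf z^*)}{8320\,\alpha}\quad(n=1,\dots,4).$$

The factor BP has not decreased, and $\ell-n+1\le68(\ell^*-n+1)$. Eq. 1 gives $\mathrm{Bl}(\mathbf z)=\Omega(\beta/\alpha)$.

It remains to bound $\alpha$. Clearly $\alpha\le24L+1$. At most $(2LD)^{O(1)}$ edges leave each vertex, and each has length at most $24T$, so we may take $F\le J(2LDT)^{O(1)}$. Every precision of $\mathbf z^*$ is at least $\beta^4$, and $\ell^*\ge J/L$. Hence $m_n(\mathbf z^*)\ge\beta^4J/(4L)$. It follows that $F/k_n\le(2LDT/\beta)^{O(1)}$, and so $\alpha=O(\log(2LDT/\beta))$. ■

Theorems 1 and 3 give the first row of Table I, and Theorems 1 and 4 give the second. Theorem 2 with $T=10$ and Theorem 4 give the third.

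## VI. Comparison and Future Work

The closest result in translation is that of Leusch, Matusov and Ney [8], who proved that exact BLEU maximization is NP-hard even for confusion networks. Practical oracle decoders use dynamic programming with simplified scores [9], integer programming [10], or linear approximations and Lagrangian relaxation [11]. Such oracles have also served as teachers for neural models [12]. To our knowledge, no approximation threshold for the clipped score in Eq. 1 was previously known in the block model.

For submodular objectives on paths in general graphs, Chekuri and Pál [13] obtain a factor logarithmic in the optimum, in quasi-polynomial time. Applied to match counts, such a factor grows with the sentence, whereas the factor in Lemma 4 depends only on the edge span. The exchange inequality in that lemma comes from the classical analysis of local search [7], and guarantees that lose nothing on a linear term appear in [14]. The added idea is to find each exchange recursively in the graph left after deleting the current path.

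Our lower bounds start from Feige's set system [5]. Nesting hard choices to obtain a gap proportional to the depth is the idea of Halperin and Krauthgamer [6], and Theorem 2 is a constant-depth adaptation of it. Theorem 1 also needs the drawing with two tracks per level, which raises the bound from nearly logarithmic to linear in $L$.

The tree relaxation in the Appendix follows work on group Steiner problems [15], [16]. The usual analysis depends on the depth of the tree or on the number of copies of an element in it. We instead bound the variance by an entropy on the original graph, with a telescoping argument in the spirit of [17].

Three questions remain open. The constants are undetermined, with a gap of a factor of four for unigram matches. For high scores, the two bounds differ by a factor $\log\log L$. Finally, we do not know whether the factor $O(L)$ can be achieved in time polynomial in both $N$ and $L$.

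## Appendix

*Proof of Lemma 5:* We build a tree of *tasks* and *options*. A task is a pair $(i,j)$ joined by a path, and the root task is $(s,t)$.

If $j-i\le2W$, the options of the task are all $i$–$j$ paths, and they are called *terminal*. Otherwise, fix $W$ consecutive integers within distance $W/2$ of $(i+j)/2$. Every $i$–$j$ path visits one of them. The options are those of these vertices $v$ that lie on an $i$–$j$ path, and option $v$ has the child tasks $(i,v)$ and $(v,j)$. A child interval is at most three quarters as long as its parent, so the tree has size $(2W)^{O(\log J)}N^{O(W)}=N^{O(W)}$.

*Relaxation.* Introduce a variable $x_a\ge0$ for each option $a$. For each terminal option $a$ and each occurrence $o$ on its path, introduce $y_{a,o}\in[0,x_a]$. We impose two constraints.

- The variables of the options of a task sum to the variable of its parent option, or to $1$ at the root.
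- For each option $a$ and type $g$, the $y$-variables of type $g$ at or below $a$ sum to at most $\rho(g)x_a$.

Maximize $Y-\sum_{a\text{ terminal}}x_ac(a)$, where $Y=\sum_{a,o}y_{a,o}$. Every path $Q$ gives an integral solution of value $f(Q)-c(Q)$. Fix an optimal solution.

*Rounding.* Proceed down the tree in rounds. In each round, every open task independently selects an option with probability proportional to $x_a$. The selected terminal options form a path $S$ with $\mathbb E\,c(S)=\sum_{a\text{ terminal}}x_ac(a)$.

Put $Z_o=y_{a,o}/x_a$ if $o$ lies on a selected terminal option $a$, and $Z_o=0$ otherwise. Let $y_o=\mathbb EZ_o$, so that $\sum_oy_o=Y$. Let $X_g$ be the sum of $Z_o$ over the occurrences of type $g$. Since $0\le Z_o\le1$, we have $f(S)\ge\sum_g\min\{\rho(g),X_g\}$.

*Variance.* Fix $g$, write $\rho=\rho(g)$, and consider only occurrences of type $g$. Let $p_o$ and $p'_o$ be the conditional expectations of $Z_o$ before and after some round. They can differ only if the edge of $o$ lies inside the interval of an open task. That task is unique, and given the past, $p'_o$ depends only on its selection.

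Over the occurrences inside one open task, the second constraint gives $\sum p'_o\le\rho$. Averaging over the selection gives $\sum p_o\le\rho$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_o(p'_o-p_o)\Big)^2\le2\rho\sum_o\frac{(p'_o-p_o)^2}{p_o+p'_o}.\tag4$$

Terms with $p_o=0$ have $p'_o=0$ and are omitted. The function $\psi(p)=p\ln p$ has second derivative $1/p$, so

$$\frac{(p'-p)^2}{p+p'}\le2\left[\psi(p')-\psi(p)-\psi'(p)(p'-p)\right].\tag5$$

The increments from different tasks in one round are conditionally independent with mean zero. Those from different rounds are orthogonal martingale differences. Hence $\operatorname{Var}X_g$ is the expected sum of the left side of Eq. 4 over all rounds and open tasks. The linear term in Eq. 5 has mean zero, and the other terms telescope over the rounds. As $\psi(Z_o)\le0$,

$$\operatorname{Var}X_g\le4\rho\sum_o\big(\mathbb E\psi(Z_o)-\psi(y_o)\big)\le4\rho\sum_oy_o\ln\frac1{y_o}.$$

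We also have $\mathbb EX_g\le\rho$ and $y\ln(1/y)\le y\ln\Lambda+1/\Lambda$. Summing over the types gives

$$\sum_g\frac{\mathbb EX_g^2}{\rho(g)}\le(1+4\ln\Lambda)Y+\frac{4F}\Lambda.\tag6$$

*Conclusion.* Let $\alpha=\lceil1+4\ln\Lambda\rceil\ge4$. For $X\ge0$, the quantity $2X-X^2/(\alpha\rho)$ is at most both $\alpha\rho$ and $\alpha X$. Therefore

$$\alpha f(S)-c(S)\ \ge\ \Psi:=\sum_g\left(2X_g-\frac{X_g^2}{\alpha\rho(g)}\right)-c(S).$$

By Eq. 6 and the optimality of the solution, for every path $Q$,

$$\mathbb E\Psi\ \ge\ Y-\mathbb E\,c(S)-F/\Lambda\ \ge\ f(Q)-c(Q)-F/\Lambda.$$

Conditional expectations of $\Psi$ involve only first and second moments, which can be computed from the leaves of the tree upward. Fixing the selections one at a time, without decreasing this expectation, produces the required path deterministically. ■
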